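# An Instance-Optimal Perturbation Bound for Subspace Estimation from Canonical Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an efficiently computable error bound for recovering a subspace from a minimal family of noisy coordinate projections. On every data set where the bound of Srivastava and Pimentel-Alarcón is nontrivial, ours is within an absolute constant of the best guarantee available to any estimator. As the noise vanishes this factor is at most $\sqrt{\pi/2}$, which no polynomial-time bound can improve unless P = NP. For Gaussian subspaces of $\mathbb R^m$, the noise is amplified by a factor of order $1$ under star sampling, of order $m\log m$ under band sampling, and exponential in $m$ under another identifiable sampling.

## I. Introduction

This paper studies how accurately a subspace can be recovered from a given set of noisy coordinate projections. Let $\mathbb U\subset\mathbb R^m$ have dimension $r\le m-2$ and be in general position, meaning that any $r$ rows of a basis are independent. For $i=1,\dots,N$, let $U_i$ be an arbitrary basis of the projection of $\mathbb U$ onto a set $\Omega_i$ of coordinates. We observe
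$$V_i=U_i+Z_i. \tag{1}$$
These matrices are padded with zero rows outside $\Omega_i$, so they are $m\times r$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\sigma(\cdot)$ for the smallest singular value. The conditions are those of Srivastava and Pimentel-Alarcón [1], except that the noise need not be random.

> **C1.** $|\Omega_i|=r+1$ for all $i$.
>
> **C2.** $N=m-r$.
>
> **C3.** The union of any $\ell\ge1$ of the sets $\Omega_i$ has at least $\ell+r$ elements.
>
> **C4.** $\|Z_i\|\le\epsilon$ for all $i$.
>
> **C5.** $\sigma(V_i)\ge\delta$ for all $i$.

Let $b_i$ be a unit vector supported on $\Omega_i$ with $V_i^Tb_i=0$, and let $B=[b_1,\dots,b_N]$. We assume that $B$ has rank $N$, as it does almost surely in [1]. The estimator, due to [2], is $\hat{\mathbb U}=\ker B^T$. Errors are measured by the chordal distance $d(\mathbb S,\mathbb S')=\|P_{\mathbb S}-P_{\mathbb S'}\|_F/\sqrt2$, which never exceeds $\sqrt r$. The main theorem of [1] is
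$$d(\mathbb U,\hat{\mathbb U})\le\frac{\epsilon\sqrt{2r(m-r)}}{\delta\,\sigma(B)}. \tag{2}$$
That paper closes by proposing to find tighter bounds that avoid $\sigma(B)$ and behave well when $m-r$ is large.

**Example 1.** Let $r=1$, $\Omega_i=\{1,i+1\}$ and $V_i=e_1+e_{i+1}$. Then $\hat{\mathbb U}$ is spanned by the all-ones vector $\mathbf 1$, $\delta=\sqrt2$ and $\sigma(B)=1/\sqrt2$. The bound (2) equals $\epsilon\sqrt{2(m-1)}$. For $\epsilon=0.01$ and $m=10^4$ it gives no information.

**In this paper** we compare our bound with the best guarantee that the data allow. Call an $r$-dimensional subspace in general position *consistent* if, for every $i$, its projection onto $\Omega_i$ has a basis within spectral distance $\epsilon$ of $V_i$. Any consistent subspace could be the true one. The smallest error that any estimator can guarantee on the given data is therefore
$$R(\epsilon)=\inf_{\dim\mathbb W=r}\ \sup_{\mathbb S\text{ consistent}}d(\mathbb S,\mathbb W).$$

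Our bound uses two numbers computed from the data. Let $Q$ be an orthonormal basis of $\hat{\mathbb U}$, and put
$$H=[h_1,\dots,h_N]=B(B^TB)^{-1},\qquad T_i=V_i(V_i^TV_i)^{-1}.$$
For $f=(f_1,\dots,f_N)$ with $f_i\in\mathbb R^r$, put
$$|f|=\max_i\|f_i\|,\qquad E_f=[T_1f_1,\dots,T_Nf_N],\qquad J_f=HE_f^T.$$
For an $m\times m$ matrix $M\succeq0$, define
$$\kappa(M)^2=\min\Big\{\sum_iv_i:\ \|M^{1/2}J_fQ\|_F^2\le\sum_iv_i\|f_i\|^2\ \text{ for all }f\Big\}. \tag{3}$$
This is a semidefinite program. Its constraint says that the matrix with blocks $(h_i^TMh_j)\,T_i^TQQ^TT_j$ is dominated by $\operatorname{diag}(v_1I_r,\dots,v_NI_r)$. The first number is $\kappa=\kappa(I)$.

The second number, $\mu$, is the infimum of those $t>0$ for which there are weights $w_i\ge0$ such that $W=\operatorname{diag}(w_i)$ and $K=\sum_iw_iT_iT_i^T$ satisfy
$$H^TH\preceq W,\qquad H^TKH\preceq t^2W,\qquad \kappa(K)\le t\kappa. \tag{4}$$
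For fixed $t$ this is a semidefinite feasibility problem.

> **Theorem 1.** Assume C1–C5 with $0<\epsilon<\delta$, and put $\bar\epsilon=\epsilon/\sqrt{1-\epsilon^2/\delta^2}$.
>
> **(a)** If $\bar\epsilon\mu<1$, then
> $$d(\mathbb U,\hat{\mathbb U})\le\frac{\bar\epsilon\,\kappa}{1-\bar\epsilon\mu}. \tag{5}$$
>
> **(b)** If $\epsilon\mu\le1$, then $R(\epsilon)\ge\frac16\min\{\epsilon\kappa,\frac12\}$. Moreover, the limit $\kappa_*=\lim_{\epsilon\to0}R(\epsilon)/\epsilon$ exists, and $\kappa_*\le\kappa\le\sqrt{\pi/2}\,\kappa_*$.
>
> **(c)** Let $\Delta$ be the largest number of sets $\Omega_i$ that share a coordinate, and put
> $$\kappa_0=\frac{\sqrt{\min\{m-r,\ r\Delta\}}}{\delta\,\sigma(B)}.$$
> Then $\kappa\le\kappa_0$ and $\mu\le\kappa_0$. With no further condition on $\epsilon$, we have $d(\mathbb U,\hat{\mathbb U})\le\epsilon\kappa_0$.

The proof is in Section III. Thus $\kappa$ is the amplification of the noise, and $1/\mu$ is a noise level up to which this description is guaranteed. Part (c) alone improves (2) by a factor of at least $\sqrt{2r}$ on every data set.

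Parts (a) and (b) cover the whole range in which (2) says anything. Indeed, suppose the right side of (2) is below $\sqrt r$. Then $\epsilon\kappa_0<1/\sqrt2$. Since $\sigma(B)\le1$ and $N\ge2$, also $\epsilon<\delta/2$. Hence $\bar\epsilon\le\sqrt{4/3}\,\epsilon$ and $\bar\epsilon\mu\le\sqrt{2/3}$, and the theorem gives
$$\frac{\epsilon\kappa}{9}\ \le\ R(\epsilon)\ \le\ \sup_{\mathbb S\text{ consistent}}d(\mathbb S,\hat{\mathbb U})\ \le\ 7\epsilon\kappa .$$

**Example 2.** In Example 1 we have $h_i=\sqrt2(e_{i+1}-\mathbf 1/m)$ and $T_i=V_i/2$. So $H^TH\preceq2I$, and the matrix $[T_k^Th_i]$ has norm $1/\sqrt2$. Lemma 5 below, with $w_i=2$ and $t=1/\sqrt2$, gives $\sqrt2(1-1/m)\le\kappa\le\sqrt2$ and $\mu\le1$. For $\epsilon=0.01$, the error is below $0.015$ for every $m$.

## II. Motivation

Pimentel-Alarcón, Boston and Nowak [2] proved that, under C1 and C2, condition C3 characterizes recovery of a generic subspace from exact projections. Their result underlies deterministic sampling conditions for matrix completion [3], and the same reconstruction is used in algebraic tensor completion [4]. Applying such results to measured data requires knowing how much the reconstruction amplifies noise.

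The closest earlier result is (2). More recently, Sofi, Vermeylen and De Lathauwer [5, Eq. (4)] stated a bound for overlapping blocks of arbitrary sizes in quantum state tomography. For a sampling satisfying C1 and C2, their expression becomes $\epsilon\sqrt{2(r+1)(m-r)}/(\delta\sigma(B)^2)$, which is larger than (2). Related work bounds the error of assembling overlapping positive semidefinite blocks [6] and the spectral gap of alignment matrices [7].

> Neither [1] nor [5] contains a lower bound. When their bounds are large, one cannot tell whether the analysis or the data are at fault. Theorem 1 answers this question for each data set, and Section IV shows that both cases occur.

Several of our tools are standard.

- Lemma 1 follows the backward error viewpoint of Oettli and Prager [8], and $\kappa_*$ is a structured condition number in the spirit of [9].
- The weights in (4) adapt the diagonal scalings of robust control [10]. Calafiore and El Ghaoui [11] used such multipliers to enclose the solutions of uncertain linear equations.
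- Lemma 4 is the block form of the little Grothendieck inequality, or Nesterov's $\pi/2$ theorem [12]. We include its proof for completeness.
- The last claim of Theorem 1(c) is a residual argument of Wedin's type [13].
- Section V reduces from a theorem of Briët, Regev and Saket [14]. Its second reduction follows the idea of Poljak and Rohn [15] that robust nonsingularity encodes hard problems.

The contributions of this paper are the matching bounds for this estimation problem, their growth rates in $m$, and their computational optimality.

## III. Proof

We first describe the consistent subspaces through the matrices $B-E_f$ (Lemma 1). We then write these subspaces as graphs over $\hat{\mathbb U}$ and expand them in a series controlled by $\kappa$ and $\mu$ (Lemmas 2 and 3). Lemma 4 shows that the first term of the series can be nearly as large as $\kappa$ permits. Lemma 5 gives convenient estimates of $\kappa$ and $\mu$.

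We use throughout that $B^TH=I$, $Q^TH=0$, $V_i^TT_i=I$, $b_i^TT_i=0$ and $\|T_i\|\le1/\delta$. We also use that $d(\mathbb S,\mathbb S')=\|(I-P_{\mathbb S})Q'\|_F$ for any orthonormal basis $Q'$ of $\mathbb S'$.

**Lemma 1 (Consistent subspaces).**

1. If $\epsilon<\delta$, every consistent subspace lies in $\ker(B-E_f)^T$ for some $f$ with $|f|\le\bar\epsilon$.
2. If $|f|\le\epsilon$ and $B-E_f$ has rank $N$, then $\ker(B-E_f)^T$ is a limit of consistent subspaces.
3. If $x\in\mathbb R^m$ satisfies $x_{\Omega_i}\ne0$ and $|b_i^Tx|\le\epsilon\|T_i^Tx\|$ for all $i$, then $R(\epsilon)\ge\operatorname{dist}(x,\hat{\mathbb U})/(2\|x\|)$.

*Proof.* (1) Let $a_i\neq0$ be supported on $\Omega_i$ and normal to the $i$th projection of the subspace. Consistency gives $\|V_i^Ta_i\|\le\epsilon\|a_i\|$. As $\epsilon<\delta$, the vector $a_i$ is not in the span of $V_i$, so it can be scaled to the form $b_i-T_if_i$. Then
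$$\|f_i\|^2=\|V_i^Ta_i\|^2\le\epsilon^2\big(1+\|f_i\|^2/\delta^2\big),$$
which says that $\|f_i\|\le\bar\epsilon$.

(2) Let $\mathcal A$ be the space of matrices $A=[a_1,\dots,a_N]$ with $a_i$ supported on $\Omega_i$. Call $A$ *regular* if all its $N\times N$ minors are nonzero. After any $r$ rows are deleted, C3 and Hall's theorem give a perfect matching between the columns and the remaining rows. So each minor is a nonzero polynomial on $\mathcal A$, and regular matrices are dense.

If $A$ is regular, no nonzero vector of $\ker A^T$ vanishes on $r$ coordinates. Thus $\ker A^T$ is in general position, and its $i$th projection is the hyperplane $a_i^\perp$ of $\mathbb R^{\Omega_i}$. Suppose also that
$$\|V_i^Ta_i\|<\epsilon\|a_i\|\quad\text{for all }i. \tag{6}$$
Projecting the columns of $V_i$ onto $a_i^\perp$ changes $V_i$ by less than $\epsilon$. After an arbitrarily small perturbation, the result is a basis of $a_i^\perp$. Hence $\ker A^T$ is consistent.

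If $|f|\le\epsilon$, then $A=B-E_f$ satisfies the open condition (6), because $\|V_i^Ta_i\|=\|f_i\|$ and $\|a_i\|>1$ whenever $f_i\ne0$. Approximate $A$ by regular matrices. Their kernels converge because $A$ has full rank.

(3) Choose $f$ with $|f|\le\epsilon$ and $f_i^TT_i^Tx=b_i^Tx$. Then $A=B-E_f$ satisfies (6) and $A^Tx=0$. Let $x'$ be close to $x$ with no zero entry, and project each $a_i$ orthogonally to $x'_{\Omega_i}$. Since $x_{\Omega_i}\ne0$, this is a small change. We obtain a matrix satisfying (6) in the linear space $\mathcal A'=\{A\in\mathcal A:A^Tx'=0\}$.

This space contains a regular matrix. To find one, take any regular $A_0$ and a vector $x_0\in\ker A_0^T$ with no zero entry, and multiply row $j$ of $A_0$ by $x_0(j)/x'(j)$. Regular matrices are therefore dense in $\mathcal A'$, so $x'$ lies in a consistent subspace $\mathbb S$.

Now $d(\mathbb S,\hat{\mathbb U})\ge\operatorname{dist}(x',\hat{\mathbb U})/\|x'\|$, and $\hat{\mathbb U}$ is a limit of consistent subspaces by part 2. Apply the triangle inequality and let $x'\to x$. ∎

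The consistent subspaces constructed here remain consistent under small perturbations. Our lower bounds therefore survive the exclusion of any null set of subspaces.

For an $m\times r$ matrix $X$ with $Q^TX=0$, write $\mathbb S_X=\operatorname{span}(Q+X)$.

**Lemma 2 (Distance between graphs).** If $Q^TX=Q^TY=0$ and $\|X\|,\|Y\|\le\beta$, then
$$\frac{\|X-Y\|_F}{1+\beta^2}\le d(\mathbb S_X,\mathbb S_Y)\le\|X-Y\|_F.$$

*Proof.* Choose orthonormal coordinates in which $Q=[I;0]$, and identify $X,Y$ with their lower blocks. Then $[-X^T;I](I+XX^T)^{-1/2}$ and $[I;Y](I+Y^TY)^{-1/2}$ are orthonormal bases of $\mathbb S_X^\perp$ and $\mathbb S_Y$. So
$$d(\mathbb S_X,\mathbb S_Y)=\|(I+XX^T)^{-1/2}(Y-X)(I+Y^TY)^{-1/2}\|_F.$$
The two outer factors have singular values between $(1+\beta^2)^{-1/2}$ and $1$. ∎

**Lemma 3 (Series expansion).** Let $|f|\le\rho$ and $\rho\mu<1$. Then $B-E_f$ has rank $N$, and $\ker(B-E_f)^T=\mathbb S_X$, where
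$$X=\sum_{k\ge1}J_f^kQ,\qquad \|J_f^kQ\|_F\le\rho\kappa(\rho\mu)^{k-1}.$$

*Proof.* Write $J=J_f$. Take $t>\mu$ with $\rho t<1$, and weights satisfying (4). For any matrix $Y$ with $m$ rows, put $\|Y\|_K=\|K^{1/2}Y\|_F$. Then
$$\|W^{1/2}E_f^TY\|_F^2=\sum_iw_i\|f_i^TT_i^TY\|^2\le\rho^2\|Y\|_K^2.$$
The three conditions in (4) now give, respectively,
$$\|JY\|_F\le\rho\|Y\|_K,\qquad\|JY\|_K\le\rho t\|Y\|_K,\qquad\|JQ\|_K\le\rho t\kappa.$$
Hence $\|J^kQ\|_F\le\rho\kappa(\rho t)^{k-1}$ for $k\ge2$, and we may let $t\downarrow\mu$. The case $k=1$ follows from (3).

Taking $Y=I$ shows that $J^k\to0$ geometrically, so $(I-J)^{-1}=\sum_{k\ge0}J^k$. Finally, $(B-E_f)^T=B^T(I-J)$. This matrix has rank $N$, and its kernel is spanned by $(I-J)^{-1}Q=Q+X$. Also $Q^TX=0$, since $Q^TH=0$. ∎

Put $\kappa_*=\max_{|f|\le1}\|J_fQ\|_F$. We will see that this is the limit in Theorem 1(b).

**Lemma 4 (Gaussian rounding).** $\kappa_*\le\kappa\le\sqrt{\pi/2}\,\kappa_*$.

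*Proof.* The first inequality follows from (3). Write $\operatorname{vec}(J_fQ)=\sum_iL_if_i$ and $L=[L_1,\dots,L_N]$. Then
$$\kappa_*=\max_{\|x\|=1}\sum_i\|L_i^Tx\|.$$
The program (3) is strictly feasible. By duality, $\kappa^2=\operatorname{tr}(LYL^T)$ for some $Y\succeq0$ whose diagonal blocks have trace one. Factor $Y=FF^T$. The block rows $F_i$ satisfy $\|F_i\|_F=1$, and $D=\sum_iL_iF_i$ satisfies $\|D\|_F=\kappa$. Thus
$$\kappa^2=\sum_i\langle L_i^TD,F_i\rangle\le\sum_i\|L_i^TD\|_F.$$

For a standard Gaussian vector $g$ and any matrix $C$, we have $\mathbb E\|Cg\|\ge\sqrt{2/\pi}\,\|C\|_F$. This follows from the singular value decomposition and the inequality $(\sum p_kg_k^2)^{1/2}\ge\sum p_k|g_k|$ for probability weights $p_k$. Therefore
$$\sqrt{2/\pi}\,\kappa^2\le\mathbb E\sum_i\|L_i^TDg\|\le\kappa_*\,\mathbb E\|Dg\|\le\kappa_*\kappa. \qquad ∎$$

**Lemma 5 (Estimating $\kappa$ and $\mu$).** We have $\kappa^2\ge\sum_i\|h_i\|^2\|T_i^TQ\|^2>0$. If $w,t$ satisfy the first two conditions in (4), and $\kappa_w^2=\sum_iw_i\|T_i^TQ\|^2$, then
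$$\kappa\le\kappa_w,\qquad\mu\le t\kappa_w/\kappa.$$

*Proof.* Testing (3) with a single nonzero $f_i$ gives $v_i\ge\|h_i\|^2\|T_i^TQ\|^2$. The columns of $Q_{\Omega_i}$ lie in the span of $V_i$, so $T_i^TQ=0$ would force $Q_{\Omega_i}=0$. This cannot hold for all $i$, since the sets $\Omega_i$ cover all coordinates.

Next, $\|W^{1/2}E_f^TQ\|_F^2\le\sum_iw_i\|T_i^TQ\|^2\|f_i\|^2$. So the first two conditions in (4) give $\kappa\le\kappa_w$ and $\kappa(K)\le t\kappa_w$. All three conditions then hold with $t\kappa_w/\kappa\ge t$ in place of $t$. ∎

*Proof of Theorem 1.* (a) By Lemma 1(1) and Lemma 3 with $\rho=\bar\epsilon$, every consistent subspace equals $\mathbb S_X$ with
$$\|X\|_F\le\bar\epsilon\kappa_*+\frac{\bar\epsilon^2\kappa\mu}{1-\bar\epsilon\mu}\le\frac{\bar\epsilon\kappa}{1-\bar\epsilon\mu}. \tag{7}$$
Lemma 2 with $Y=0$ gives (5).

(b) Let $\rho\le\epsilon$ and $\rho\mu<1$. Choose $f$ with $|f|\le\rho$ and $\|J_fQ\|_F=\rho\kappa_*$. Let $X_\pm$ be the matrices that Lemma 3 assigns to $\pm f$. Both have norm at most $\beta=\rho\kappa/(1-\rho\mu)$, and the even powers cancel in $X_+-X_-$.

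By Lemma 1(2), both $\mathbb S_{X_+}$ and $\mathbb S_{X_-}$ are limits of consistent subspaces. So $R(\epsilon)$ is at least half their distance, and Lemma 2 gives
$$R(\epsilon)\ge\frac{\rho}{1+\beta^2}\left(\kappa_*-\frac{\kappa\rho^2\mu^2}{1-\rho^2\mu^2}\right). \tag{8}$$
Taking $\rho=\epsilon\to0$ and comparing with (7) shows that $R(\epsilon)/\epsilon\to\kappa_*$. Lemma 4 gives the comparison with $\kappa$.

If $\epsilon\mu\le1$, take $\rho=\min\{\epsilon/2,\,1/(4\kappa)\}$. Then $\rho\mu\le\frac12$ and $\beta\le\frac12$, so
$$R(\epsilon)\ge\tfrac45\big(\sqrt{2/\pi}-\tfrac13\big)\rho\kappa\ge\tfrac13\rho\kappa=\tfrac16\min\{\epsilon\kappa,\tfrac12\}.$$

(c) Every $m\times r$ matrix $Q'$ with orthonormal columns satisfies
$$\sum_i\|Q'_{\Omega_i}\|^2\le\min\{N,\,r\Delta\}, \tag{9}$$
because each term is at most $1$ and at most $\|Q'_{\Omega_i}\|_F^2$.

Take $w_i=\sigma(B)^{-2}$ and $t=\sqrt\Delta/(\delta\sigma(B))$. Then $H^TH\preceq W$ and $K\preceq t^2I$, which together imply all of (4). So $\mu\le t\le\kappa_0$. Lemma 5 and (9) give $\kappa\le\kappa_0$.

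Finally, let $Q'$ be an orthonormal basis of $\mathbb U$, and let $a_i=b_i-T_if_i$ be as in Lemma 1(1). The distance from $b_i$ to the line through $a_i$ is
$$\frac{\|T_if_i\|}{\sqrt{1+\|T_if_i\|^2}}\le\frac\epsilon\delta.$$
Since $a_i^TQ'=0$, it follows that $\|b_i^TQ'\|\le(\epsilon/\delta)\|Q'_{\Omega_i}\|$. By (9),
$$d(\mathbb U,\hat{\mathbb U})=\|HB^TQ'\|_F\le\|B^TQ'\|_F/\sigma(B)\le\epsilon\kappa_0. \qquad ∎$$

## IV. Subspace Orientation and Sampling

We now find how the error grows with $m$ for the random subspaces used in the simulations of [1]. Fix $r$. Let $U$ be an $m\times r$ standard Gaussian matrix with rows $u_j^T$, and let $\mathbb U$ be its span. All quantities in this section are evaluated at the data $V_i=U_{\Omega_i}$, with $\delta=\min_i\sigma(V_i)$.

The upper bounds below also hold for the estimate computed from $U_{\Omega_i}+Z_i$, for any noise satisfying C4. Indeed, its unit normals $a_i$ satisfy $\|U_{\Omega_i}^Ta_i\|\le\epsilon$, and this is all that the proof of Theorem 1(a) uses.

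Our patterns start from the coordinates $S=\{1,\dots,r\}$. Each later coordinate is *attached* to $r$ earlier ones, and forms a projection together with them. Such a pattern satisfies C3: a family of $\ell$ projections covers its $\ell$ new coordinates and the $r$ coordinates to which the earliest of them is attached. Two of these patterns appear in [1]:

- the *star*, $\Omega_i=S\cup\{r+i\}$;
- the *band*, $\Omega_i=\{i,\dots,i+r\}$.

The symbols $\lesssim,\gtrsim,\asymp$ have the following meaning. For each $\alpha>0$ and all large $m$, the relation holds with probability at least $1-\alpha$, simultaneously for all $\epsilon>0$, with constants depending only on $r$ and $\alpha$.

> **Theorem 2.**
>
> **(a)** For the star, $\kappa\asymp1$, $\mu\lesssim1$ and $R(\epsilon)\asymp\min\{1,\epsilon\}$, whereas the bound (2) is $\gtrsim\epsilon\sqrt m$. Every pattern satisfying C1–C3 has $\kappa\gtrsim1$.
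>
> **(b)** For the band, $\kappa\asymp m\log m$, $\mu\lesssim m\log m$ and $R(\epsilon)\asymp\min\{1,\epsilon\,m\log m\}$, whereas the bound (2) is $\gtrsim\epsilon\,m^{5/2}$.
>
> **(c)** For each $r\ge2$ there are $c>0$ and patterns satisfying C1–C3 such that $R(e^{-cm})\ge\frac13$ with probability tending to one.

We begin with some facts used in all three parts. By the law of large numbers, the singular values of $U$ are $(1+o(1))\sqrt m$. We may therefore assume $\|U\|\|U^\dagger\|\le2$, where $\dagger$ denotes the pseudoinverse.

Take $Q=U(U^TU)^{-1/2}$. Any $H_0$ with $B^TH_0=I$ gives $H=(I-UU^\dagger)H_0$. Since $T_k^TU=I$,
$$T_k^TQ=(U^TU)^{-1/2},\qquad T_k^THy=T_k^TH_0y-U^\dagger H_0y. \tag{10}$$
If $\Omega_k=S'\cup\{j\}$, restricting the identity $V_kT_k^Te_j=e_j-b_k(j)b_k$ to the rows in $S'$ gives
$$\|T_k^Te_j\|\le|b_k(j)|\,\|U_{S'}^{-1}\|. \tag{11}$$

For a matrix $G$ of full row rank, $\|G^\dagger\|_F^2=\sum_kd_k^{-2}$, where $d_k$ is the distance from row $k$ to the span of the other rows. For an $r\times r$ Gaussian matrix the $d_k$ have law $\chi_1$, so $\Pr(\|G^{-1}\|>x)=O(1/x)$. For an $(r-1)\times r$ Gaussian matrix they have law $\chi_2$, so $\mathbb E\|G^\dagger\|_F<\infty$.

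With $\|y\|_w^2=\sum_iw_iy_i^2$, the first two conditions in (4) read
$$\|Hy\|\le\|y\|_w,\qquad\Big(\sum_kw_k\|T_k^THy\|^2\Big)^{1/2}\le t\|y\|_w. \tag{12}$$

Lastly, suppose $\kappa\asymp a_m$ and $\mu,1/\delta\lesssim a_m$. Theorem 1 gives $R(\epsilon)\asymp\epsilon a_m$ for $\epsilon$ up to a small multiple of $1/a_m$. As $R$ is nondecreasing and at most $\sqrt r$, it follows that $R(\epsilon)\asymp\min\{1,\epsilon a_m\}$ for all $\epsilon$.

*Proof of (a).* For any pattern, $b_i^Th_i=1$ implies $\|h_i\|\ge1$. Lemma 5 and (10) give $\kappa^2\ge N\|U^\dagger\|^2\gtrsim1$.

For the star, let column $i$ of $H_0$ be $e_{r+i}/b_i(r+i)$, and take
$$w_i=b_i(r+i)^{-2}=1+\|U_S^{-T}u_{r+i}\|^2.$$
Then $\|Hy\|\le\|H_0y\|=\|y\|_w$. Also $\sum_iw_i\lesssim m$, so $\kappa_w\lesssim1$. By (10) and (11),
$$\|T_k^THy\|\le\|U_S^{-1}\|\,|y_k|+\|U^\dagger\|\,\|y\|_w.$$
So (12) holds with $t=\|U_S^{-1}\|+\kappa_w\lesssim1$, and Lemma 5 gives $\kappa,\mu\lesssim1$.

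Finally, $\sigma(U_S)\le\delta\le\sigma(V_1)$, so $\delta\asymp1$. Since $\sigma(B)\le1$, the bound (2) is $\gtrsim\epsilon\sqrt m$. ∎

*Proof of (b).* **A right inverse.** Define $g_i\in\mathbb R^r$ by
$$u_j^Tg_i=0\quad(i<j<i+r),\qquad b_i(i+r)\,u_{i+r}^Tg_i=1.$$
Let $h_i^0$ equal $Ug_i$ on the coordinates $j>i$ and zero elsewhere. Its restriction to $\Omega_k$ is

- zero, if $k<i$;
- $e_{i+r}/b_i(i+r)$, if $k=i$;
- $V_kg_i$, if $k>i$.

Thus $H_0=[h_1^0,\dots,h_N^0]$ satisfies $B^TH_0=I$.

**The size of $g_i$.** Let $G$ have the rows $u_j^T$ for $i<j<i+r$, and let $\nu$ be a unit vector in its kernel. Put $s=u_i^T\nu$ and $s'=u_{i+r}^T\nu$. These are independent standard normal variables, and
$$s'u_i-su_{i+r}=\sqrt{s^2+s'^2}\;z,$$
where, given $G,s,s'$, the vector $z$ is standard Gaussian in $\nu^\perp$. The normal $b_i$ is therefore proportional to $(s',\,-\sqrt{s^2+s'^2}\,(G^\dagger)^Tz,\,-s)$. Since $g_i$ is a multiple of $\nu$,
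$$\|g_i\|=\zeta\sqrt{s^{-2}+s'^{-2}},\qquad\zeta=\sqrt{1+\|(G^\dagger)^Tz\|^2}.$$
For $r=1$ we take $\zeta=1$. The variable $\zeta$ is independent of $(s,s')$, is at least $1$, and has finite mean. Hence, with positive constants depending only on $r$,
$$c_1/x\le\Pr(\|g_i\|>x)\le c_2/x\qquad(x\ge1). \tag{13}$$

**Upper bounds.** Put $\Gamma=\sum_i\|g_i\|$. By (13), $\max_i\|g_i\|\le m^2$ with probability $1-O(1/m)$, and $\mathbb E\min\{\|g_i\|,m^2\}=O(\log m)$. Markov's inequality gives $\Gamma\lesssim m\log m$.

Let $\Lambda=\max_k\|U_{\{k,\dots,k+r-1\}}^{-1}\|$. A union bound gives $\Lambda\lesssim m$, and $1/\delta\le\Lambda$.

Take $w_i=\|U\|^2\,\Gamma\,\|g_i\|$, so that $(\sum_iw_i)^{1/2}=\|U\|\Gamma$ and $\kappa_w\le2\Gamma$. By Cauchy–Schwarz,
$$\|Hy\|\le\|H_0y\|\le\|U\|\sum_i\|g_i\||y_i|\le\|y\|_w.$$
By (10), (11) and the restrictions of $h_i^0$ listed above,
$$\|T_k^THy\|\le\Lambda|y_k|+3\sum_i\|g_i\||y_i|\le\Lambda|y_k|+3\|y\|_w/\|U\|.$$
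So (12) holds with $t=\Lambda+3\Gamma$. Lemma 5 gives
$$\kappa\lesssim m\log m,\qquad\mu\lesssim(m\log m)^2/\kappa. \tag{14}$$

**Lower bounds.** Choose a set $\mathcal I$ of order $m$ indices whose sets $\Omega_i$ are disjoint and lie in the middle third of the coordinates. The vectors $g_i$, $i\in\mathcal I$, are independent. By (13), $\sum_{\mathcal I}\min\{\|g_i\|,m\}$ has mean of order $m\log m$ and variance $O(m^2)$. Chebyshev's inequality gives $\sum_{\mathcal I}\|g_i\|\gtrsim m\log m$. Independence and (13) also give $\max_{\mathcal I}\|g_i\|\gtrsim m$.

Let $y$ be supported on $\mathcal I$, and put $g=\sum_iy_ig_i$. Then $H_0y$ vanishes on the first third of the coordinates and equals $Ug$ on the last third. The corresponding two blocks of $U$ have smallest singular values $\gtrsim\sqrt m$. Uniformly in $y$, therefore,
$$\|Hy\|^2=\min_{\xi}\|H_0y-U\xi\|^2\gtrsim m\min_\xi\big(\|\xi\|^2+\|g-\xi\|^2\big)=\tfrac m2\|g\|^2. \tag{15}$$
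Some coordinate $\ell$ has $\sum_{\mathcal I}|g_i(\ell)|\ge r^{-1}\sum_{\mathcal I}\|g_i\|$. Take $y_i=\operatorname{sign}g_i(\ell)$ on $\mathcal I$, and $f_i=y_iv$ for a fixed unit vector $v$. By (10) and (15),
$$\kappa\ge\|J_fQ\|_F\ge\|Hy\|/\|U\|\gtrsim m\log m.$$
With (14), this proves the claims about $\kappa$, $\mu$ and $R$.

**Comparison with (2).** By (15), $1/\sigma(B)=\|H\|\ge\max_{\mathcal I}\|h_i\|\gtrsim m^{3/2}$. Next, $\sigma(V_i)$ is at most the distance from the last column of $V_i$ to the span of the others, which has law $\chi_2$. These distances are independent for $i\in\mathcal I$, so $\delta\lesssim m^{-1/2}$. Thus (2) is $\gtrsim\epsilon m^{5/2}$. ∎

*Proof of (c).* **The pattern.** Attach a coordinate $j_0$ to $S$, and call this projection number 1. For $\ell=1,\dots,L$, add the following stage.

1. Attach $r$ groups of $r-1$ auxiliary coordinates to $S$.
2. For $k=1,\dots,r$, attach a coordinate $p_k$ to $j_{\ell-1}$ and the $k$th group.
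3. Attach $j_\ell$ to $p_1,\dots,p_r$.

A stage uses $r^2+1$ coordinates. Take $L=\lfloor(m-r-1)/(r^2+1)\rfloor$, and attach the remaining coordinates to $S$.

**The gain of one stage.** Let $h^0$ be the solution of $B^Th^0=e_1$ that vanishes on $S$. Then $|h^0(j_0)|\ge1$, and $h^0$ vanishes on all auxiliary coordinates. On each $\Omega_i$ with $i\ne1$, it agrees with some vector of $\mathbb U$.

Fix a stage. Put $u=u_{j_{\ell-1}}$ and $v=u_{j_\ell}$, and write $v=\sum_k\theta_ku_{p_k}$. Let $\nu_k$ be normal to the rows of the $k$th group. Then
$$h^0(j_\ell)=\gamma_\ell\,h^0(j_{\ell-1}),\qquad\gamma_\ell=\sum_k\theta_k\frac{u_{p_k}^T\nu_k}{u^T\nu_k}.$$
Condition on $u$, $v$ and the $u_{p_k}$, and let $\perp$ denote the component orthogonal to $u$. The lines spanned by the $\nu_k$ are independent and uniform. So the ratios above are independent Cauchy variables, with centers $u_{p_k}^Tu/\|u\|^2$ and scales $\|u_{p_k}^\perp\|/\|u\|$. Hence $\gamma_\ell$ is Cauchy, with center and scale
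$$a=\frac{v^Tu}{\|u\|^2},\qquad\tau=\frac{\sum_k\|\theta_ku_{p_k}^\perp\|}{\|u\|}\ge\frac{\|v^\perp\|}{\|u\|}.$$
The inequality is strict when $\theta_1u_{p_1}^\perp$ and $\theta_2u_{p_2}^\perp$ have negative inner product. For $r\ge2$ this event has positive probability.

The Poisson integral formula for the upper half-plane shows that the conditional mean of $\log|\gamma_\ell|$ is
$$\tfrac12\log(a^2+\tau^2)\ge\log\|v\|-\log\|u\|.$$
The variable $\log|\gamma_\ell|$ is integrable, since $\gamma_\ell$ is a nonzero rational function of finitely many Gaussian variables. As $u$ and $v$ have the same law, we conclude that $\mathbb E\log|\gamma_\ell|>0$.

**Accumulation.** The gains with even index are independent and identically distributed, and so are those with odd index. By the law of large numbers, there is $c>0$ such that $\|h^0\|\ge e^{3cm}$ with probability tending to one.

Write $h^0=h_1+U\xi$. Restricting to $S$ gives $\|\xi\|\le\|U_S^{-1}\|\|h_1\|$, so $\|h^0\|\le(1+\|U\|\|U_S^{-1}\|)\|h_1\|$. Therefore $\|h_1\|\|U^\dagger\|\ge e^{2cm}$ with probability tending to one.

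Let $\epsilon=e^{-cm}$. By (10), some unit $q\in\mathbb U$ has $\|T_1^Tq\|=\|U^\dagger\|$. Put $x=q+sh_1$, where
$$\tfrac12\epsilon\|U^\dagger\|\le|s|\le\epsilon\|U^\dagger\|,\qquad s\,\langle T_1^Tq,T_1^Th_1\rangle\ge0.$$
Each $q_{\Omega_i}$ is nonzero, so avoiding finitely many values of $s$ ensures $x_{\Omega_i}\ne0$ for all $i$. We have $B^Tx=se_1$ and $\|T_1^Tx\|\ge\|U^\dagger\|$. Lemma 1(3) gives
$$R(\epsilon)\ge\frac{|s|\|h_1\|}{2\sqrt{1+s^2\|h_1\|^2}},$$
and the right side tends to $\frac12$ because $|s|\|h_1\|\ge e^{cm}/2$. ∎

## V. Computational Limits

Theorem 1 leaves a factor $\sqrt{\pi/2}$ at small noise, and its two-sided estimate restricts the noise level. No efficiently computable bound can reduce that factor, or be within a constant of $R(\epsilon)$ at all noise levels.

> **Theorem 3.** Consider rational data satisfying C1–C3 and C5, with $B$ of rank $N$. Unless P = NP:
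>
> **(a)** for no constant $c<\sqrt{\pi/2}$ can a polynomial-time algorithm always output a number in $[\kappa_*,c\kappa_*]$;
>
> **(b)** for no constant $c$ can a polynomial-time algorithm always output a number in $[R(\epsilon),cR(\epsilon)]$, even when $\delta=1$ and $\epsilon=1/10$.

*Proof.* For a matrix $C$, let $\omega=\max_{\|s\|_\infty\le1}\|Cs\|$. This is the norm of $C^T$ from $\ell_2$ to $\ell_1$. By [14, Theorem 1.3], approximating $\omega$ within any fixed factor below $\sqrt{\pi/2}$ is NP-hard. Padding with zeros, we may take $C$ to be $n\times n$ with $n$ large.

Let $r=n+1$ and $\lambda=n^2$. Name the coordinates $q_0,\dots,q_n$, $z_1,\dots,z_n$, $y_1,\dots,y_n$ and $p$. There is one projection named after each $z_i$, each $y_k$, and $p$. The two parts of the theorem differ only in the data for the last projection.

| Name | Coordinates | Columns of $V$ | Equation |
|---|---|---|---|
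| $z_i$ | $z_i,p,q_1,\dots,q_n$ | $e_p$ and $\lambda e_{q_1},\dots,\lambda e_{q_n}$ | $z_i=0$ |
| $y_k$ | $y_k,q_0,z_1,\dots,z_n$ | $\lambda e_{q_0}$ and all $\lambda(e_{z_i}+C_{ki}e_{y_k})$ | $y_k=(Cz)_k$ |
| $p$, in (a) | $p,q_0,y_1,\dots,y_n$ | $\lambda(e_{q_0}+e_p)$ and all $\lambda e_{y_k}$ | $p=q_0$ |
| $p$, in (b) | $p,q_0,y_1,\dots,y_n$ | $\lambda e_{q_0}$ and all $e_{y_k}$ | $p=0$ |

The equations are independent, and C1, C2 and C5 hold with $\delta=1$. For C3, we must find $r$ covered coordinates besides those that name the projections of a given family.

- If the family has a $z$-projection and one of another kind, take $q_0,\dots,q_n$.
- If it has only $z$-projections, take $p,q_1,\dots,q_n$.
- If it has a $y$-projection but no $z$-projection, take $q_0,z_1,\dots,z_n$.
- If it has only the $p$-projection, take $q_0,y_1,\dots,y_n$.

(a) Here $\hat{\mathbb U}=\{z=y=0,\ p=q_0\}$ and $\|e_p^TQ\|=1/\sqrt2$. With $C_k$ denoting row $k$ of $C$, the columns of $H$ are, up to sign,
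$$h_{z_i}=e_{z_i}+\sum_kC_{ki}e_{y_k},\qquad h_{y_k}=\sqrt{1+\|C_k\|^2}\,e_{y_k},\qquad h_p=b_p.$$
Each has norm at most $1+\omega$. The first column of $T_{z_i}$ is $e_p$. The rest of $T_{z_i}$, and each of the other matrices $T$, has norm at most $1/\lambda$.

Let $s_i$ be the first entry of $f_{z_i}$. For $|f|\le1$, the matrix $J_fQ$ differs from $\sum_is_ih_{z_i}e_p^TQ$ by at most $N(1+\omega)/\lambda$ in Frobenius norm. Maximizing over $s\in[-1,1]^n$ gives
$$\Big|\kappa_*-\sqrt{(n+\omega^2)/2}\,\Big|\le(2n+1)(1+\omega)/n^2.$$
Rescale $C$ in advance so that some entry has absolute value at least $n$. Then $\omega\ge n$ and $\kappa_*=(1+O(1/n))\,\omega/\sqrt2$, which proves (a).

(b) Now $\hat{\mathbb U}=\{z=y=0,\ p=0\}$, $\epsilon=1/10$ and $\bar\epsilon^2=1/99$.

Suppose $\omega\ge100$, attained at $s\in\{\pm1\}^n$. Consider the vector with $q=0$, $p=1$, $z=s/10$ and $y=Cz$. It is orthogonal to $\hat{\mathbb U}$. It satisfies the hypotheses of Lemma 1(3), because $|z_i|=\epsilon|p|$ and $|p|\le\epsilon\|y\|$. Hence $R(\epsilon)\ge\frac12$.

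Suppose instead that $\omega\le90$. By Lemma 1(1), every unit vector $x$ in a consistent subspace satisfies $|b_i^Tx|\le\bar\epsilon\|T_i^Tx\|$ for all $i$. For the three kinds of projection, this gives
$$\|z\|_\infty\le\bar\epsilon(|p|+1/\lambda),\qquad\|y\|\le90\|z\|_\infty+O(\sqrt n/\lambda),\qquad|p|\le\bar\epsilon(\|y\|+1/\lambda).$$
Since $90\bar\epsilon^2<1$, each of $|p|$, $\|y\|$ and $\|z\|_\infty$ is $O(\sqrt n/\lambda)$. Thus $\operatorname{dist}(x,\hat{\mathbb U})=O(n/\lambda)$. Summing squares over an orthonormal basis gives $R(\epsilon)=O(n^{3/2}/\lambda)=O(n^{-1/2})$.

A constant-factor approximation of $R(\epsilon)$ would therefore distinguish $\omega\ge100$ from $\omega\le90$. The largest entry of $C$ determines $\omega$ within a factor $n^{3/2}$. Applying the test to $O(\log n)$ rescalings of $C$ would then approximate $\omega$ within the factor $1.2<\sqrt{\pi/2}$. ∎

## VI. Conclusions

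Wherever the bound of [1] is nontrivial, the best possible error guarantee is $\epsilon\kappa$ up to absolute constants, and $\ker B^T$ attains it. For Gaussian subspaces, the growth of (2) with $m$ is entirely avoidable for the star. For the band, its growth of at least $m^{5/2}$ reduces to exactly $m\log m$. Theorem 2(c) shows that for $r\ge2$ no bound can grow polynomially in $m$ for all identifiable patterns.

These results concern bounded worst-case noise and minimal sampling. We have not determined the optimal error for centered random noise or for redundant families of projections.

## References

[1] K. Srivastava and D. Pimentel-Alarcón, "A perturbation bound on the subspace estimator from canonical projections," arXiv:2206.14278, 2022.

[2] D. L. Pimentel-Alarcón, N. Boston and R. D. Nowak, "Deterministic conditions for subspace identifiability from incomplete sampling," *Proc. IEEE ISIT*, 2015; arXiv:1410.0633.

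[3] D. L. Pimentel-Alarcón, N. Boston and R. D. Nowak, "A characterization of deterministic sampling patterns for low-rank matrix completion," *IEEE J. Sel. Top. Signal Process.*, vol. 10, pp. 623–636, 2016.

[4] S. S. Sofi and L. De Lathauwer, "Tensor train completion from fiberwise observations along a single mode," arXiv:2509.18149, 2025.

[5] S. S. Sofi, C. Vermeylen and L. De Lathauwer, "Tomography by design: An algebraic approach to low-rank quantum states," arXiv:2602.15202, 2026.

[6] W. E. Bishop and B. M. Yu, "Deterministic symmetric positive semidefinite matrix completion," *Advances in Neural Information Processing Systems*, vol. 27, 2014.

[7] C.-K. Li, R.-C. Li and Q. Ye, "Eigenvalues of an alignment matrix in nonlinear manifold learning," *Commun. Math. Sci.*, vol. 5, pp. 313–329, 2007.

[8] W. Oettli and W. Prager, "Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides," *Numer. Math.*, vol. 6, pp. 405–409, 1964.

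[9] D. J. Higham and N. J. Higham, "Backward error and condition of structured linear systems," *SIAM J. Matrix Anal. Appl.*, vol. 13, pp. 162–175, 1992.

[10] J. Doyle, "Analysis of feedback systems with structured uncertainties," *IEE Proc. D*, vol. 129, pp. 242–250, 1982.

[11] G. Calafiore and L. El Ghaoui, "Ellipsoidal bounds for uncertain linear equations and dynamical systems," *Automatica*, vol. 40, pp. 773–787, 2004.

[12] Yu. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optim. Methods Softw.*, vol. 9, pp. 141–160, 1998.

[13] P.-Å. Wedin, "Perturbation bounds in connection with singular value decomposition," *BIT*, vol. 12, pp. 99–111, 1972.

[14] J. Briët, O. Regev and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," *Theory of Computing*, vol. 13, 2017; arXiv:1412.4413.

[15] S. Poljak and J. Rohn, "Checking robust nonsingularity is NP-hard," *Math. Control Signals Systems*, vol. 6, pp. 1–9, 1993.
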